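# Affine scaling and the optimal accuracy of derivatives estimated from strictly feasible function values on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some interior derivative-free methods for linear inequality constraints scale their steps by the square roots of the slacks and assume accurate models of the derivatives. We ask how accurate such models can be when the objective is available only at strictly feasible points of a polytope, with bounded errors. The answer is given by the scaling itself. First, an explicit affine-scaling norm determines the least error amplification of a difference formula that is exact for polynomials of degree $d$. It does so within a factor $30$ for first derivatives, in every dimension and degree, at every interior point and in every direction. An absolute factor also suffices for second derivatives when $d\ge2$. Second, we find the exact constant at a fixed point as $d\to\infty$. It follows that the inscribed-ellipse Bernstein inequality is asymptotically sharp on every convex body. Third, we obtain the minimax errors of the derivatives and of the affine-scaling termination measure for classes of analytic objectives. Finally, for objectives with a Lipschitz Hessian, we bound the error of the termination measure by three terms with noise exponents $2/3$, $4/5$ and $1$. Each term is attained, up to an absolute factor, on suitable polytopes.

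**MSC:** 90C56; 90C51; 65D25; 41A17

**Keywords:** Affine scaling; Derivative-free optimization; Inequality constraints; Noisy function values; Bernstein inequality

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}$$

in which only values of $f$ can be computed. The matrix $A\in\mathbb R^{m\times n}$ has rows $a_k^T$, and the slacks are $s_k(x)=a_k^Tx-b_k$. We write $\Omega=\{x:Ax\ge b\}$ and $\operatorname{int}(\Omega)=\{x:Ax>b\}$. The following is in force throughout.

**Assumption**

(A1) The rows of $A$ are nonzero, $\Omega$ is bounded, and $\operatorname{int}(\Omega)\neq\emptyset$.

### 1.1 Affine scaling and the termination measure

Let $D=D(x)=\operatorname{diag}\{s_k(x)\}$. Dikin [2] measured a step $p$ by $\|D^{-1}Ap\|$. Coleman and Li [3] applied Newton's method to the complementarity conditions, which leads to the square root of $D$ instead. Reference [4] combined this scaling with backtracking. Gao and Cao [1] made the method derivative-free by means of the fully quadratic models of [5]. Their subproblem contains the term

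$$p^TA^TD^{-1}CAp, \tag{2}$$

where the diagonal matrix $C$ holds the absolute values of multiplier estimates. Their trust region is a multiple of

$$\mathcal T(x)=\{p:\|p\|^2+\|D^{-1/2}Ap\|^2\le1\}.$$

Termination is decided from a model of $\chi_f(x)^2=|\nabla f^T(\nabla f-A^T\lambda_f)|$, where $\lambda_f=(AA^T+D)^{-1}A\nabla f$. By the Woodbury identity,

$$\chi_f(x)=\big(\nabla f^T(I+A^TD^{-1}A)^{-1}\nabla f\big)^{1/2}=\max_{p\in\mathcal T(x)}\nabla f(x)^Tp. \tag{3}$$

**Motivation** The analysis in [1] assumes model errors that vanish with the radius and the step size, and it does not restrict the sample points to $\Omega$. However, a main reason for keeping iterates interior is that $f$ may be unavailable elsewhere. If the samples must also be interior and carry errors, the attainable accuracy has a floor that depends on the point and the direction. What is this floor, and how is it related to the scaling that the method uses?

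### 1.2 Difference formulas with feasible sample points

References [6, 7] constructed fully linear models from feasible points of a convex set. Reference [8] bounded the errors of gradient estimates under noise, without constraints. Reference [9] treated stochastic noise in an interior-point trust-region method. Our subject is the best accuracy over all choices of sample points.

**Definition 1** Let $x\in\operatorname{int}(\Omega)$, $d\ge1$ and $j\in\{1,2\}$. The *amplification factor* $B_j(d;x,p)$ is the infimum of $\sum_l|c_l|$ over all finite formulas

$$\partial_p^jP(x)=\sum_l c_lP(y_l),\qquad y_l\in\operatorname{int}(\Omega),$$

that hold for every polynomial $P$ of degree at most $d$.

Give these polynomials the maximum norm on $\Omega$. The convex hull of the signed evaluations at interior points is dense in the dual unit ball, so it contains the interior of that ball. Therefore

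$$B_j(d;x,p)=\max\{|\partial_p^jP(x)|:\deg P\le d,\ \|P\|_\Omega\le1\}. \tag{4}$$

This is a pointwise Bernstein–Markov problem. Sarantopoulos [10] bounded the first derivative by inscribing ellipses, and obtained a sharp inequality for centrally symmetric bodies. Kroó and Révész [11] extended the method to general convex bodies, and reference [12] evaluated it on the simplex. Baran [13] gave a bound from pluripotential theory, and reference [14] proved that the two bounds coincide. Reference [15] reduced the pluripotential problem for a polytope to simplices and strips.

Whether these bounds are sharp without symmetry was asked in [16], and we know of no earlier answer. The classical lower bounds use ridge polynomials, that is, polynomials in one affine function. These are not always extremal [17], and Example 2 shows that they can lose a factor of order $\sqrt n$.

Our answer uses the term (2), maximized over the normalized dual feasible multipliers of the zero objective:

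$$\Lambda=\{\lambda\ge0:A^T\lambda=0,\ b^T\lambda=-1\},\qquad \|p\|_x^2=\max_{\lambda\in\Lambda}\,p^TA^TD^{-1}\operatorname{diag}\{\lambda\}Ap. \tag{5}$$

A truncated version $\|p\|_{x,d}$, equal to $\|p\|_x$ for large $d$, is defined in Sect. 2. The main results are as follows.

- For every polytope, interior point, direction and degree, $\frac1{30}d\|p\|_{x,d}\le B_1\le d\|p\|_{x,d}$. An analogous estimate holds for $B_2$ when $d\ge2$ (Theorem 1).
- For fixed $\Omega$, $x$ and $p$, $B_j/d^j\to\|p\|_x^j$ (Theorem 2). The inscribed-ellipse bound is therefore asymptotically sharp on every convex body (Corollary 1).
- For classes of analytic objectives, these norms give the minimax errors under bounded noise, with exact constants as the noise tends to zero (Theorem 3).
- For objectives with a Lipschitz Hessian, $\chi_f$ can be estimated with an error bound independent of $n$, $m$ and the distance to the boundary. None of the three terms of the bound can be removed (Theorem 4).

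Section 2 describes the difference formula. Section 3 contains the proofs, Sect. 4 gives examples, and Sect. 5 concludes.

**Notation** The Euclidean norm is $\|\cdot\|$, the maximum norm on $\Omega$ is $\|\cdot\|_\Omega$, and $\partial_p=p^T\nabla$. Always $x\in\operatorname{int}(\Omega)$ and $p\ne0$. We put

$$r_k=\frac{a_k^Tp}{s_k(x)},\qquad w_k=\max_\Omega s_k,\qquad w_*=\min_kw_k.$$

The letter $i$ is the imaginary unit. We use the classical inequalities [18] of Bernstein, $\|T'\|_\infty\le d\|T\|_\infty$ for trigonometric polynomials of degree $d$, and of Markov, $\|Q'\|_{[0,1]}\le2d^2\|Q\|_{[0,1]}$ for algebraic ones.

## 2 A difference formula with strictly feasible samples

Define the Huber function

$$H_d(r)=\max_{|u|\le2d}(2ur-u^2)=\begin{cases}r^2,&|r|\le2d,\\ 4d|r|-4d^2,&|r|>2d.\end{cases}$$

Let $\|\cdot\|_{x,d}$ be the norm whose unit ball is

$$\Big\{p:\ \max_{\lambda\in\Lambda}\sum_k\lambda_ks_k(x)H_d(r_k)\le1\Big\}. \tag{6}$$

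With $r^2$ in place of $H_d(r)$, this is the unit ball of (5). The samples are placed on a possibly degenerate ellipse

$$\gamma(\theta)=x\cos^2\tfrac\theta2+z\sin^2\tfrac\theta2+p\sin\theta. \tag{7}$$

**Algorithm 1** Estimate of $\partial_pf(x)$ from $2d$ values

1. *Initialization*: Given $x$, $p$, $d$ and $\rho\in(0,1)$, set $t=\|p\|_{x,d}$ and replace $p$ by $p/t$.
2. *Ellipse*: Find $z$ with $s_k(z)\ge s_k(x)H_d(r_k)$ for all $k$.
3. *Sample points*: For $l=1,\dots,2d$, set $\theta_l=(2l-1)\pi/(2d)$ and $y_l=x+\rho(\gamma(\theta_l)-x)$.
4. *Output*: Return
$$\frac t\rho\sum_{l=1}^{2d}c_lf(y_l),\qquad c_l=\frac{(-1)^{l+1}}{4d\sin^2(\theta_l/2)}.$$

**Remark 1** The weights come from M. Riesz's formula [18]: $T'(0)=\sum_lc_lT(\theta_l)$ for every trigonometric polynomial of degree at most $d$, and $\sum_l|c_l|=d$.

**Remark 2** The ellipse is the device of [10]. Here it may leave $\Omega$ between $x$ and the nearest sample points. This freedom produces the truncation in $H_d$, which is needed near the boundary.

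## 3 Main results and discussion

### 3.1 Upper bounds

**Lemma 1**

(a) *For $c\in\mathbb R^m$, the system $s_k(z)\ge c_k$, $1\le k\le m$, has a solution if and only if $\lambda^Tc\le1$ for all $\lambda\in\Lambda$.*

(b) *The set $\Lambda$ is nonempty and compact, and $\max_\Lambda\lambda_k=1/w_k$.*

(c) *Equations (5) and (6) define norms. For $d\le d'$,*

$$\|p\|_{x,d}\le\|p\|_{x,d'}\le\min\Big\{\|p\|_x,\ \frac{d'}d\|p\|_{x,d}\Big\}. \tag{8}$$

*Moreover, $\|p\|_{x,d}=\|p\|_x$ if $\max_k|r_k|\le2d\|p\|_x$.*

*Proof* By Farkas' lemma, the system has no solution exactly when some $\lambda\ge0$ satisfies $A^T\lambda=0$ and $\lambda^T(b+c)>0$. Such a $\lambda$ has $-b^T\lambda=\sum_k\lambda_ks_k(x)>0$ and can be scaled into $\Lambda$. This proves (a).

Every $\lambda\in\Lambda$ satisfies $\sum_k\lambda_ks_k(x)=1$, so $\Lambda$ is compact. Applying (a) to positive multiples of the $k$th coordinate vector gives the rest of (b).

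The two unit balls are convex symmetric neighborhoods of $0$. They are bounded by (b), since $A$ has full column rank. Finally, the definition of $H_d$ gives $H_d(r)\le H_{d'}(r)\le r^2$ and $H_{d'}(dr/d')\le H_d(r)$, and $H_d(r)=r^2$ for $|r|\le 2d$. This proves (c). □

By (b), the trust region of [1] satisfies

$$\kappa(x):=\max_{p\in\mathcal T(x)}\|p\|_x\le w_*^{-1/2}. \tag{9}$$

**Lemma 2** *Algorithm 1 is well defined, uses strictly feasible points, and is exact for polynomials of degree at most $d$. One has*

$$B_1\le d\|p\|_{x,d},\qquad B_2\le3d^2\|p\|_{x,d}^2.$$

*If $\|p\|_x\le1$, then the whole ellipse (7) lies in $\Omega$ for some $z$, and $B_2\le d^2+\frac d2\|z-x\|_x$.*

*Proof* Let $\|p\|_{x,d}=1$. The point $z$ of step 2 exists by Lemma 1(a), and $z\in\Omega$. For $0<|\theta|\le\pi$ and $u=\cot(\theta/2)$,

$$s_k(\gamma(\theta))=\sin^2\tfrac\theta2\,\big[s_k(z)+s_k(x)(u^2+2ur_k)\big]. \tag{10}$$

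This is nonnegative when $|u|\le2d$, hence when $1/d\le|\theta|\le\pi$. All $\theta_l$ lie in this range modulo $2\pi$, so $y_l\in\operatorname{int}(\Omega)$. Since $\gamma'(0)=p$, Remark 1 gives exactness. Letting $\rho\to1$ gives $B_1\le d$.

Let $\deg P\le d$ and $\|P\|_\Omega\le1$. Put $T=P\circ\gamma$ and $U=\|T\|_\infty$. If $U>1$, the maximum is attained in $|\theta|<1/d$, within distance $1/d$ of a point where $|T|\le1$. Taylor's formula and $\|T''\|_\infty\le d^2U$ then give $1\ge U-U/2$. So $U\le2$ in all cases. Now

$$T''(0)=\partial_p^2P(x)+\tfrac12\partial_{z-x}P(x), \tag{11}$$

and Markov's inequality on the segment $[x,z]$ yields $|\partial_p^2P(x)|\le2d^2+d^2$.

If $\|p\|_x\le1$, Lemma 1(a) provides $z$ with $s_k(z)\ge s_k(x)r_k^2$. Then (10) is nonnegative for all $u$, so $U\le1$. The last claim follows from (11) and the bound on $B_1$ in the direction $z-x$. □

### 3.2 Lower bounds in every degree

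Fix $\lambda\in\Lambda$ and put $\xi_k(y)=\lambda_ks_k(y)$. These affine functions are nonnegative on $\Omega$, and

$$\sum_k\xi_k\equiv1,\qquad \partial_p\xi_k=\xi_k(x)r_k,\qquad\sum_k\xi_k(x)r_k=0. \tag{12}$$

For $|\zeta|<1$, let $v=(1-\zeta)/(1+\zeta)$ and $\phi_k=2\arctan r_k$, and define

$$F_y(\zeta)=\sum_k\xi_k(y)\frac{v+ir_k}{1+ir_kv}=\sum_k\xi_k(y)\frac{e^{i\phi_k}-\zeta}{e^{i\phi_k}+\zeta}. \tag{13}$$

The numbers $r_k$ stay fixed as $y$ varies. We have $F_y(0)=1$, and the Taylor coefficients of $F_y$ are affine in $y$. Hence

$$\log F_y(\zeta)=\sum_{\nu\ge1}G_\nu(y)\zeta^\nu, \tag{14}$$

where $G_\nu$ is a complex polynomial in $y$ of degree at most $\nu$. For $y\in\Omega$ we also have $\operatorname{Re}F_y>0$ in the disc.

Our test polynomials are linear combinations of the real and imaginary parts of the $G_\nu$. The tools applied to (13) are standard for Aleksandrov–Clark measures [19]. A related dimension-free phenomenon is Belovs's theorem that the quantum query complexity of distinguishing two distributions is of the order of their inverse Hellinger distance [20]. That theorem suggested looking for a construction of this kind, but it is not used.

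**Lemma 3** *Let $N\ge2$ and $c=(N^2-1)/3$. The Fejér kernel satisfies*

$$K_N(\theta):=\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}\le\frac N{1+c\sin^2(\theta/2)}.$$

*Proof* It suffices to show $N^2/\sin^2N\psi-1/\sin^2\psi\ge c$ for $|\psi|\le\pi/2$ with $\sin N\psi\ne0$. The left side equals $\sum_{l=1}^{N-1}1/\sin^2(\psi+l\pi/N)$. On $|\psi|<\pi/N$ this sum is even and convex, with value $c$ at $0$. For $|\psi|\ge\pi/N$ we have $|\sin\psi|\ge2/N$, so the left side is at least $3N^2/4$. □

**Lemma 4** *With $c=d(d+2)/3$,*

$$B_1(d;x,p)\ge\frac{2(d+1)}\pi\cdot\frac S{1+S},\qquad S=\sum_k\xi_k(x)\frac{c\,r_k^2}{1+c+r_k^2}.$$

*Proof* Put $N=d+1$ and

$$P(y)=\frac2\pi\sum_{\nu=1}^d\Big(1-\frac\nu N\Big)\operatorname{Im}G_\nu(y).$$

For $y\in\Omega$, the harmonic function $\operatorname{Im}\log F_y$ is bounded in modulus by $\pi/2$. So are its Fejér means on each circle $|\zeta|=\rho<1$. Evaluating at $\zeta=\rho$ and letting $\rho\to1$ gives $\|P\|_\Omega\le1$.

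From (12) and (13), at $y=x$,

$$F_x+iv\,\partial_pF_x=\sum_k\xi_k(x)(v+ir_k)=v.$$

Consequently

$$\partial_p\log F_x=i\Big(\frac1v-\frac1{F_x}\Big). \tag{15}$$

The function $1/F_x$ has positive real part and equals $1$ at $0$. By Herglotz's theorem, there is a probability measure $\mu$ with

$$\frac1{F_x(\zeta)}=\int\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,d\mu(\theta)=1+2\sum_{\nu\ge1}\zeta^\nu\int e^{-i\nu\theta}d\mu(\theta).$$

Since $1/v=1+2\sum_{\nu\ge1}\zeta^\nu$, equation (15) gives $\operatorname{Im}\partial_pG_\nu(x)=2\int(1-\cos\nu\theta)\,d\mu$. Summing over $\nu$,

$$\partial_pP(x)=\frac2\pi\Big(N-\int K_N\,d\mu\Big). \tag{16}$$

Now choose $\zeta\in(0,1)$ with $v^{-2}=1+c$. Direct calculation gives

$$\operatorname{Re}\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}=\frac1{v(1+c\sin^2(\theta/2))},\qquad \operatorname{Re}F_x=v\sum_k\xi_k(x)\frac{1+r_k^2}{1+r_k^2v^2}=v(1+S).$$

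By Lemma 3,

$$\frac1N\int K_N\,d\mu\le v\operatorname{Re}\frac1{F_x}\le\frac v{\operatorname{Re}F_x}=\frac1{1+S}.$$

Substitution in (16) completes the proof. □

**Theorem 1** *Suppose that (A1) holds. For all $x\in\operatorname{int}(\Omega)$, all $p$ and all $d\ge1$,*

$$\frac1{30}\,d\|p\|_{x,d}\le B_1(d;x,p)\le d\|p\|_{x,d}.$$

*For $d\ge2$,*

$$\frac1{270^2}\,d^2\|p\|_{x,d}^2\le B_2(d;x,p)\le3d^2\|p\|_{x,d}^2.$$

*Proof* The upper bounds are in Lemma 2. Normalize $\|p\|_{x,d}=1$ and choose $\lambda\in\Lambda$ with $\sum_k\xi_k(x)H_d(r_k)=1$. There are two cases.

Suppose first that the indices with $|r_k|\le2d$ contribute at least $4/5$ to this sum. For these indices,

$$\frac c{1+c+r_k^2}\ge\frac{d^2+2d}{13d^2+2d+3}\ge\frac1{13}.$$

Thus $S\ge4/65$, and Lemma 4 gives $B_1\ge8d/(69\pi)>d/30$.

Otherwise, one of the sets $\{k:r_k>2d\}$ and $\{k:r_k<-2d\}$ contributes at least $1/10$. Let $\xi$ be the sum of the $\xi_k$ over that set. There $4d^2\le H_d(r_k)\le4d|r_k|$, so

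$$0\le\xi\le1\ \text{on }\Omega,\qquad\xi(x)\le\frac1{4d^2},\qquad|\partial_p\xi|\ge\frac1{40d}.$$

Write $\xi(x)=\sin^2(\theta/2)$ with $0<\theta\le\pi$. Convexity of $\arcsin$ on $[0,1]$ gives $d\theta\le\pi/3$. The Chebyshev polynomial $T_d$ therefore satisfies $T_d'(\cos\theta)=d\sin d\theta/\sin\theta\ge3d^2/4$. Taking $P=T_d(1-2\xi)$ in (4) gives $B_1\ge3d/80>d/30$.

For $d\ge2$, let $d_0=\lfloor d/2\rfloor\ge d/3$, and let $P$ attain $B_1(d_0;x,p)$ in (4). By what was just proved and by (8), $|\partial_pP(x)|\ge d_0^2/(30d)\ge d/270$. The polynomial $Q=\frac12(P-P(x))^2-1$ has degree at most $d$, satisfies $\|Q\|_\Omega\le1$, and has $\partial_p^2Q(x)=(\partial_pP(x))^2$. □

### 3.3 The exact constant

**Theorem 2** *Suppose that (A1) holds, and fix $x\in\operatorname{int}(\Omega)$ and $p\neq0$. For $j=1,2$, as $d\to\infty$,*

$$B_j(d;x,p)=\Big(1+O\Big(\frac{\log d}d\Big)\Big)d^j\|p\|_x^j.$$

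*The implied constant may depend on $A$, $b$, $x$ and $p$.*

*Proof* The upper bounds follow from Lemma 2. Normalize $\|p\|_x=1$ and choose $\lambda\in\Lambda$ with $\sum_k\xi_k(x)r_k^2=1$. Discard the indices with $\lambda_k=0$, and add together those $\xi_k$ that have the same $r_k$. This preserves (12) and (13). It leaves $J$ functions $\xi_k$, positive on $\operatorname{int}(\Omega)$, with distinct $\phi_k\in(-\pi,\pi)$.

Let $y\in\operatorname{int}(\Omega)$. The equation $F_y(e^{i\theta})=0$ reads

$$\sum_k\xi_k(y)\tan\frac{\phi_k-\theta}2=0. \tag{17}$$

The poles $\phi_k+\pi$ cut the circle into $J$ open arcs that do not depend on $y$. On each arc the left side decreases from $+\infty$ to $-\infty$ with negative derivative. Each arc therefore contains exactly one root $\vartheta_l(y)$, and this root is smooth in $y$.

Over the common denominator, the numerator of $F_y$ has degree at most $J$. Since $F_y(0)=1$,

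$$F_y(\zeta)=\prod_{l=1}^J(1-e^{-i\vartheta_l(y)}\zeta)\Big/\prod_{k=1}^J(1+e^{-i\phi_k}\zeta).$$

Comparison with (14) shows that $\sum_le^{-i\nu\vartheta_l(y)}+\nu G_\nu(y)$ is constant in $y$. Hence, for every real trigonometric polynomial $T$ of degree at most $d$,

$$P(y)=\sum_{l=1}^JT(\vartheta_l(y))$$

agrees on $\operatorname{int}(\Omega)$ with an algebraic polynomial of degree at most $d$.

Let $\vartheta_1$ be the root on the arc that contains $0$. By (12), $\vartheta_1(x)=0$. Differentiating (17) gives

$$\partial_p\vartheta_1(x)=\frac{2\sum_k\xi_k(x)r_k^2}{\sum_k\xi_k(x)(1+r_k^2)}=1.$$

The other roots never enter this arc. So there is $\varrho\in(0,1)$ with $\cos^2(\vartheta_l(y)/2)\le\varrho$ for all $l\ge2$ and all $y\in\operatorname{int}(\Omega)$.

For large $d$, put $q=\lceil\log d/\log(1/\varrho)\rceil<d$ and

$$T(\theta)=\cos^{2q}(\theta/2)\,\cos\big((d-q)\theta-j\pi/2\big).$$

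Then $\|P\|_\Omega\le1+J/d$. At the roots with $l\ge2$ we have $T'=O(1)$ and $T''=O(d)$, so these roots contribute $O(d^{j-1})$ to $\partial_p^jP(x)$. If $j=1$, the first root contributes $T'(0)=d-q$. If $j=2$, then $T'(0)=0$, and it contributes $T''(0)=(d-q)^2+q/2$. The theorem follows from (4). □

For a convex body $K$ and an interior point $x$, define $B_1^K$ by (4) with $K$ in place of $\Omega$. Let $t_K(x,p)$ be the infimum of those $t>0$ for which some ellipse (7), with $p/t$ in place of $p$, lies in $K$. The inscribed-ellipse inequality [10, 11] is $B_1^K\le d\,t_K(x,p)$.

**Corollary 1** *For every convex body $K\subset\mathbb R^n$, every interior point $x$ and every $p\ne0$,*

$$\lim_{d\to\infty}B_1^K(d;x,p)/d=t_K(x,p).$$

*Proof* Take polytopes $\Omega_1\supset\Omega_2\supset\cdots$ with intersection $K$, and let $t$ be the supremum of their norms $\|p\|_x$. Since $B_1^K\ge B_1^{\Omega_\nu}$, Theorem 2 gives $t\le\liminf B_1^K/d\le t_K$. By Lemma 2, each $\Omega_\nu$ contains an ellipse (7) for $p/t$, with $z_\nu\in\Omega_1$. A limit point of the $z_\nu$ gives such an ellipse in $K$. Thus $t_K\le t$. □

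### 3.4 Optimal errors under noise

**Definition 2** Let $\mathcal F$ be a class of objectives and $\delta>0$. An *estimator* chooses finitely many points of $\operatorname{int}(\Omega)$, deterministically but possibly adaptively. It receives the values of $f$ there with arbitrary errors of modulus at most $\delta$, and returns a number. We denote by $E_j(x,p)$ the infimum, over all estimators, of the worst-case error over $\mathcal F$ in estimating $\partial_p^jf(x)$. We define $E_\chi(x)$ in the same way for $\chi_f(x)$.

The next lemma is the usual argument of optimal recovery [21].

**Lemma 5** *Suppose that $\mathcal F$ is invariant under $f\mapsto-f$ and under addition of affine functions. If $f\in\mathcal F$ and $\|f\|_\Omega\le\delta$, then*

$$E_j(x,p)\ge|\partial_p^jf(x)|,\qquad E_\chi(x)\ge\chi_f(x).$$

*Moreover, $E_\chi(x)\le\sup_{p\in\mathcal T(x)}E_1(x,p)$.*

*Proof* Zero data are consistent with both $f$ and $-f$, which gives the first bound. Let $\ell$ be affine with gradient $\nabla f(x)$. The values of $\ell$ are consistent with both $\ell+f$ and $\ell-f$, whose termination measures at $x$ are $2\chi_f(x)$ and $0$. This gives the second bound.

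For the last claim, let $E$ exceed the supremum and let $\rho\in(0,1)$. Choose finitely many $p_l\in\mathcal T(x)$ whose convex hull contains $\rho\mathcal T(x)$, and estimate each $\partial_{p_l}f(x)$ within $E$. Any two gradients consistent with these estimates differ by at most $2E/\rho$ in the dual norm (3). The midpoint of the range of that norm over the consistent gradients has error at most $E/\rho$. □

For $M,\sigma>0$, let $\mathcal A(M,\sigma)$ consist of the functions on $\Omega$ that lie within $Me^{-\sigma d}$ of a polynomial of degree at most $d$, for every $d\ge1$. Every function analytic near $\Omega$ belongs to such a class [22].

**Theorem 3** *Suppose that (A1) holds. Let $\mathcal F=\mathcal A(M,\sigma)$, $0<\delta\le M/e$, $d=\lceil\sigma^{-1}\log(M/\delta)\rceil$ and $j\in\{1,2\}$.*

(a) *If $d\ge j$, the ratio of $E_j(x,p)$ to $\delta\,d^j\|p\|_{x,d}^j$ lies between two positive absolute constants.*

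(b) *As $\delta\to0$ with all other data fixed,*

$$E_j(x,p)\sim\delta\,d^j\|p\|_x^j,\qquad E_\chi(x)\sim\delta\,d\,\kappa(x).$$

(c) *As $\delta\to0$,*

$$\sup_{x\in\operatorname{int}(\Omega)}E_\chi(x)\le(1+o(1))\frac{\delta\log(M/\delta)}{\sigma\sqrt{w_*}},$$

*where the $o(1)$ is independent of the polytope. For a fixed polytope with no redundant constraint, the two sides are asymptotically equal.*

*Proof* If $P$ attains (4), then $\delta P\in\mathcal F$, because $\delta\le Me^{-\sigma\nu}$ for $\nu<d$. Lemma 5 gives

$$E_j(x,p)\ge\delta B_j(d;x,p),\qquad E_\chi(x)\ge\delta\max_{p\in\mathcal T(x)}B_1(d;x,p). \tag{18}$$

Let $d'\ge d$ and $\epsilon=Me^{-\sigma d'}\le\delta$. Since $\sigma d'\ge1$, each $f\in\mathcal F$ has approximants $P_\nu$, $\nu\ge0$, of degree at most $2^\nu d'$ with $\|f-P_\nu\|_\Omega\le\epsilon e^{1-2^\nu}$. By Lemma 2 and (8), the series $\sum_\nu(P_{\nu+1}-P_\nu)$ may be differentiated twice termwise in $\operatorname{int}(\Omega)$, and

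$$|\partial_p^j(f-P_0)(x)|\le6\epsilon\,(d'\|p\|_{x,d'})^j\sum_{\nu\ge0}e^{1-2^\nu}16^{\nu+1}=C_0\epsilon\,(d'\|p\|_{x,d'})^j,$$

where $C_0$ is an absolute constant. The data differ from the values of $P_0$ by at most $\delta+\epsilon$. Applying the formulas of Definition 1 with degree $d'$, we get

$$E_j(x,p)\le(\delta+\epsilon)B_j(d';x,p)+C_0\epsilon\,(d'\|p\|_{x,d'})^j. \tag{19}$$

With $d'=d$, statement (a) follows from (18), (19) and Theorem 1.

With $d'=d+\lceil\sqrt d\,\rceil$ we have $\epsilon\le\delta e^{-\sigma\sqrt d}$. Then (19) and Lemma 2 give $E_1\le(1+o(1))\delta d\|p\|_x$, uniformly in $\Omega$, $x$ and $p$. Together with (18), (19), Theorem 2 and Lemma 5, this proves (b). By (9), it also proves the inequality in (c).

Suppose that no constraint is redundant, and let $w_k=w_*$. Take $p=a_k$, and let $x$ tend to a relative interior point of the $k$th facet. The other slacks stay away from zero, so

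$$\|p\|^2+\|D^{-1/2}Ap\|^2=\frac{(a_k^Tp)^2}{s_k(x)}+O(1).$$

By Lemma 1(b), $\|p\|_x^2\ge(a_k^Tp)^2/(w_*s_k(x))$. Thus $\sup_x\kappa(x)=w_*^{-1/2}$, and (b) gives the matching lower bound. □

We finally turn to the order of smoothness assumed in [1]. For $L,R,w>0$, put

$$\Phi=\max\Big\{L^{1/3}\delta^{2/3},\ \ L^{1/5}(R/w)^{2/5}\delta^{4/5},\ \ \delta/\sqrt w\Big\}.$$

**Theorem 4** *Let $\mathcal F$ be the class of $C^2$ functions whose Hessian is $L$-Lipschitz on $\Omega$.*

(a) *If (A1) holds, $\operatorname{diam}\Omega\le R$ and $w_*\ge w$, then $E_\chi(x)\le7\Phi$ for every $x\in\operatorname{int}(\Omega)$. For each $p\in\mathcal T(x)$, four values give $\partial_pf(x)$ within $7\Phi$.*

(b) *For all $\delta,L>0$ and $0<w\le1\le R$, there is a polytope in $\mathbb R^3$ with $1\le\|a_k\|\le2$, $\operatorname{diam}\Omega\le6R$ and $w_*\ge w$, and an interior point $x$, such that $E_\chi(x)\ge\Phi/25$.*

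*Proof* Put $\eta=\delta/\Phi$ and $\beta=w/R$. Then

$$L\eta^3\le\delta,\qquad L\eta^5\le\delta\beta^2,\qquad\eta^2\le w, \tag{20}$$

and at least one of these is an equality.

(a) Let $p\in\mathcal T(x)$. Then $\|p\|\le1$, and $\|\sqrt w\,p\|_x\le1$ by (9). Lemma 2 gives $z\in\Omega$ with

$$x+\tau(z-x)\pm2\sqrt{\tau(1-\tau)w}\;p\in\Omega\qquad(0\le\tau\le1).$$

Set $\tau_0=\eta^2/(3w)\le1/3$ and $x_l=x+l\tau_0(z-x)$ for $l=1,2$. For $\tau=\tau_0$ and $\tau=2\tau_0$, the coefficient of $p$ above is at least $\sqrt8\,\eta/3$. Hence the four points $x_l\pm\frac\eta2p$ are strictly feasible.

The central difference quotient $g_l$ of the data at $x_l\pm\frac\eta2p$ differs from $\partial_pf(x_l)$ by at most $2\delta/\eta+L\eta^2/24$. Also,

$$|\partial_pf(x)-2\partial_pf(x_1)+\partial_pf(x_2)|\le L\tau_0^2R^2.$$

By (20), the error of $2g_1-g_2$ is at most

$$\frac{6\delta}\eta+\frac{L\eta^2}8+\frac{L\eta^4}{9\beta^2}\le7\Phi.$$

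Lemma 5 gives the bound on $E_\chi$.

(b) By Lemma 5, it suffices to find $f\in\mathcal F$ with $\|f\|_\Omega\le\delta$ and $\chi_f(x)\ge\Phi/25$.

If $L\eta^3=\delta$, take the unit cube, its center $x$, and $f(y)=\delta\sin((y_1-\frac12)/\eta)$. Then $(1,0,0)^T/\sqrt5\in\mathcal T(x)$, so $\chi_f(x)\ge\Phi/\sqrt5$.

In the other two cases, (20) and $w\le1\le R$ imply $\beta\le\eta\le1$. Take the pyramid

$$\Omega=\{y:\ \beta y_1\pm\eta y_2\pm y_3\ge0,\ \ y_1\le2R\},$$

with all four choices of sign. Its rows have the required norms, $w_*\ge w$, and it lies in a box with sides $2R$, $4R$, $4R$. Let $t=\eta^2/\beta\in[\eta,R]$ and $x=(t,0,0)^T$. The four lateral slacks at $x$ equal $\eta^2$, so $(0,1,0)^T/\sqrt5\in\mathcal T(x)$. On $\Omega$ we have $|y_2|\le\eta y_1/t$.

If $\eta^2=w$, then $t=R$. The function $f(y)=\delta y_2/(2\eta)$ has $\|f\|_\Omega\le\delta$ and $\chi_f(x)\ge\Phi/(2\sqrt5)$.

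If $L\eta^5=\delta\beta^2$, take

$$f(y)=\frac{\delta y_2}{4\eta}\,e^{-y_1/t}.$$

Then $\|f\|_\Omega\le\delta$. The norm of its third derivative on $\Omega$ is at most

$$|f_{111}|+3|f_{112}|\le\frac\delta{4t^3}+\frac{3\delta}{4\eta t^2}\le\frac\delta{\eta t^2}=L.$$

Finally, $\chi_f(x)\ge\Phi/(4e\sqrt5)\ge\Phi/25$. □

**Remark 3** Definition 2 does not limit the number of samples, and the estimator of $\chi_f$ in Lemma 5 may use exponentially many directions. Using only the $n$ principal axes of $\mathcal T(x)$ multiplies the upper bounds in Theorems 3(c) and 4(a) by at most $\sqrt n$. It needs $(2+o(1))dn$ values in the first case, by Algorithm 1, and $4n$ values in the second.

## 4 Examples

On a simplex, $\Lambda$ is a single point and the $\xi_k$ are the barycentric coordinates. The following examples can therefore be computed in closed form.

**Example 1 (straight stencils)** Take the triangle with vertices $(0,0)$ and $(1,\pm t)$. Let $x=(2\epsilon,0)$ with $0<\epsilon<1/3$, and let $p=(0,1)$. Then $\|p\|_x=1/(t\sqrt{2\epsilon})$.

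The feasible chord through $x$ along $p$ has half-length $2\epsilon t$. An odd Chebyshev polynomial shows that any formula supported on this chord and exact in degree $d$ amplifies errors by at least $(d-1)/(2\epsilon t)$. This grows like the reciprocal of the slack, as in Dikin's scaling. Algorithm 1 amplifies errors by at most $d/(\rho t\sqrt{2\epsilon})$, which grows like the reciprocal of its square root.

**Example 2 (ridge polynomials)** In an $n$-simplex with coordinates $\xi_0,\dots,\xi_n$, choose $x$ and $p$ with $\xi_k(x)=4^{-k}$ and $\partial_p\xi_k=2^{-k}$ for $k\ge1$. Then $\|p\|_x\ge\sqrt n$. By Lemma 1(c) and Theorem 1, $B_1\ge d\sqrt n/30$ for $d\ge2^n$.

A ridge polynomial has the form $Q(\ell)$, where $\ell=\sum_kc_k\xi_k$ has range $[0,1]$ on the simplex. Replacing $\ell$ by $1-\ell$ if necessary, assume $c_0\le1/2$. Since $\xi_0(x)\ge2/3$, we have $1-\ell(x)\ge1/3$ and $c_0\le\frac32\ell(x)$. Moreover,

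$$\Big(\sum_{k\ge1}c_k2^{-k}\Big)^2\le4\sum_{k\ge1}c_k4^{-k}\le4\ell(x).$$

Hence $|\partial_p\ell|\le2\sqrt{\ell(x)}$. If $|Q|\le1$ on $[0,1]$ and $\deg Q\le d$, Bernstein's inequality $|Q'(\ell)|\le d/\sqrt{\ell(1-\ell)}$ bounds the derivative of $Q(\ell)$ along $p$ by $2\sqrt3\,d$. Thus ridge polynomials cannot prove Theorem 1.

**Example 3 (the Kroó–Révész constant)** Let $W$ be the minimal width of a convex body $K$. Let $\alpha$ be the largest value of $|\ell(x)|$ over affine $\ell$ with $\ell(K)=[-1,1]$. For $\|P\|_K\le1$ and $\deg P\le d$, reference [11] gives

$$\|\nabla P(x)\|\le\frac{2\sqrt2\,d}{W\sqrt{1-\alpha^2}}.$$

For symmetric bodies the constant is $2$, and that value was conjectured in general; see [12, 16].

In Example 1 with small $t$, we have $W=2t/\sqrt{1+t^2}$ and $\alpha=1-2\epsilon$. Therefore

$$\|p\|_x^2\,W^2(1-\alpha^2)=\frac{8(1-\epsilon)}{1+t^2}.$$

Letting $d\to\infty$ in Theorem 2, and then $\epsilon,t\to0$, shows that $2\sqrt2$ cannot be lowered, even for triangles.

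## 5 Conclusions

We have studied derivatives and the affine-scaling termination measure when they are computed from strictly feasible values on a polytope.

1. The curvature term (2), maximized over $\Lambda$ and truncated near the boundary, determines the least error amplification up to absolute constants. At a fixed point it gives the exact constant as the degree grows. Algorithm 1 attains the first-derivative bounds, up to the factor $1/\rho$, with $2d$ values.
2. For analytic classes, the optimal error of the termination measure has order $\delta\log(1/\delta)$. If no constraint is redundant, the leading constant of its supremum over the interior depends on the polytope only through $w_*$.
3. For a Lipschitz Hessian, the unconstrained bound $O(L^{1/3}\delta^{2/3})$ holds for the termination measure up to the boundary once $\delta/L\le\min\{(w/R)^3,w^{3/2}\}$. On thin polytopes the exponents $4/5$ and $1$ occur. Random noise and unbounded feasible sets are not treated here.
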